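\documentclass[nonacm,sigconf]{acmart}

\usepackage{mathtools}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\LB}{\mathtt{LB}}

\begin{document}

\title{A Short Proof for Fair Submodular Maximization in Data Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the problem of selecting $k$ items from a stream, with a prescribed number from each of several disjoint groups, so as to maximize a monotone submodular function. Wang, Fabbri, and Mathioudakis proved that the ratio $\frac12(1-\varepsilon)$ is attainable with $O(\frac1\varepsilon\log\frac k\varepsilon)$ passes and $O(k)$ stored items. We give a proof of a few lines that keeps the same constant and covers their algorithm unchanged. It uses no exchange map between the output and an optimal solution, and no separate argument for groups that remain unfilled. Moreover, we show that their single-pass algorithm, as printed, guarantees no ratio above $\frac25$. After a small repair, the $(\frac12-\varepsilon)$ guarantee claimed for it follows from the same inequality as the multi-pass result.
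\end{abstract}

\keywords{algorithmic fairness, streaming algorithm, submodular maximization, threshold greedy}

\maketitle

\section{Introduction}\label{sec:intro}

Summarizing a large dataset often amounts to choosing $k$ items that maximize a monotone submodular utility. When the items come from different demographic groups, a natural requirement is that the summary contain exactly $k_i$ items of the $i$-th group. The \textsc{Greedy} algorithm attains half of the optimum under such quotas~\cite{FNW78}, but it reads the data $k$ times.

Wang, Fabbri, and Mathioudakis~\cite{WFM21} studied this \emph{fair submodular maximization} (FSM) problem in data streams. Their main theorem concerns an algorithm called MP-FSM: it is $\frac12(1-\varepsilon)$-approximate, makes $O(\frac1\varepsilon\log\frac k\varepsilon)$ passes, stores $O(k)$ items, and takes $O(n)$ time per pass on $n$ items~\cite[Theorems 4.1 and 4.2]{WFM21}. The proof sorts the optimal items into four cases, splits the optimal solution in two, injects one part into the output, and bounds the other part by the last threshold. They also claim the ratio $\frac12-\varepsilon$ for a single-pass algorithm SP-FSM with an unlimited buffer~\cite[Theorems 4.5 and 4.6]{WFM21}.

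Two observations remove these steps. First, the largest gain left in a group is a property of the group alone, and any such quantity has the same sum over all fair sets. The optimal solution can thus be replaced by the output itself, without pairing any items. Second, the additive error can be paid a little at each decrease of the threshold, rather than all at once for the unfilled groups. The threshold can then fall to zero, every group is filled, and all selected items obey one inequality.

Our contributions are as follows.
\begin{itemize}
\item We prove the multi-pass theorem at full strength, for MP-FSM itself and for a deterministic variant with no sampling or post-processing. The whole approximation argument is Lemma~\ref{lm:bound} and Theorem~\ref{thm:descend}. (Section~\ref{subsec:mp})
\item We show that the single-pass guarantee is false for the printed pseudocode, whatever its parameters. (Section~\ref{subsec:sp})
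\item We repair SP-FSM and derive the claimed ratio from Lemma~\ref{lm:bound}. The complexity bounds keep their form, although the buffer may be larger. (Section~\ref{subsec:repair})
\end{itemize}
No proof below relies on an external result.

\section{Related Work}\label{sec:related}

The closest line of research is \emph{greedy selection with decreasing thresholds}, developed by Kumar et al.~\cite{KMVV15} and by Badanidiyuru and Vondr\'ak~\cite{BV14}. Versions for matroids appear in~\cite{BENW16,PST18}, and Nguyen and Thai~\cite{NT22} analyzed one for partition matroids. The shortest earlier argument known to us is that of~\cite{BV14}, given there for a subroutine of continuous greedy. It pairs the output with an optimal base by an exchange bijection and compares each pair through the preceding threshold. It then accounts separately for the positions still empty when the threshold reaches a positive cutoff. We take from~\cite{BV14} the comparison with the preceding threshold and the size of the additive error. We dispense with the bijection and the empty positions. The bijection is what makes that argument work for all matroids, whereas ours is written for group quotas.

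Another related line is \emph{dual bounds on the optimum}. Bounding the optimum by the marginal gains at a given set goes back to Nemhauser, Wolsey, and Fisher~\cite{NWF78,FNW78}. Chakrabarty and Cote~\cite{CC23} gave a dual-fitting analysis of \textsc{Greedy} for matroids, and Spaeh et al.~\cite{SEN23} used one price per part in a streaming analysis. Lemma~\ref{lm:bound} is an elementary bound of this kind, and we do not claim it as new. Our contribution is to combine it with the threshold condition~\eqref{eq:schedule}, which leaves no cases to distinguish.

Finally, \emph{streaming local search} gives stronger bounds through longer proofs, which must account for evicted items. Building on Chakrabarti and Kale~\cite{CK15}, Huang et al.~\cite{HTW20} obtained the ratio $\frac1{2+\varepsilon}$ for matroids in $O(\frac1\varepsilon)$ passes. Feldman et al.~\cite{FLNSZ22} obtained $1-\frac1e-\varepsilon$ in $O(\varepsilon^{-3})$ passes and $0.3178$ in one pass. A recent preprint of Hajiaghayi et al.~\cite{HMM26} reduces the former to $O(\frac1\varepsilon)$ passes. It also shows that the single-pass ratio of~\cite{FLNSZ22} is optimal with $k\operatorname{polylog}(n)$ bits of memory, even for partition matroids. We do not improve on these bounds.

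\section{Problem Definition}\label{sec:def}

Let $V$ be a set of $n$ items, partitioned into groups $V_1,\dots,V_l$ with integer quotas $1\le k_i\le|V_i|$, and let $k=\sum_i k_i$. A set $S$ is \emph{fair} if $|S\cap V_i|=k_i$ for all $i$. Group $V_i$ \emph{has room} in $S$ if $|S\cap V_i|<k_i$.

The utility is a function $f:2^V\to\mathbb R_{\ge0}$ with marginal gains $\Delta_f(v|S)=f(S\cup\{v\})-f(S)$. It is monotone and submodular, that is,
\begin{equation}\label{eq:dr}
0\le\Delta_f(v|Y)\le\Delta_f(v|X)\qquad(X\subseteq Y\subseteq V,\ v\in V).
\end{equation}
As in~\cite{WFM21}, evaluating $f$ takes constant time. The FSM problem asks for a fair set of maximum utility, and $\OPT$ denotes that maximum.

When a set $S$ is built one item at a time, $g(s)$ denotes the marginal gain of $s$ at its insertion. For the first item we put $g(s)=f(\{s\})$, so that
\begin{equation}\label{eq:sum}
\sum_{s\in S}g(s)=f(S).
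\end{equation}

Section~\ref{subsec:sp} also uses \textsc{Greedy}, which extends a set from a pool $P$ that has at least $k_i$ items of each $V_i$. It repeatedly inserts an unselected item of $P$ with the largest gain among those whose group has room. It reaches a fair set in $O(k|P|)$ time.

\section{The Algorithms}\label{sec:alg}

We treat the multi-pass algorithm first and the single-pass algorithm second. Both analyses rest on the following bound.

\begin{lemma}\label{lm:bound}
Let $S$ be fair, and let $m(v)$ be the maximum of $\Delta_f(u|S)$ over all items $u$ in the group of $v$. Then
\[
\OPT-f(S)\le\sum_{s\in S}m(s).
\]
\end{lemma}
\begin{proof}
Add the items of an optimal set $O$ to $S$ one at a time. By~\eqref{eq:dr},
\[
\OPT-f(S)\le f(O\cup S)-f(S)\le\sum_{o\in O}m(o).
\]
Since $m$ is constant on groups, its sum is the same over the two fair sets $O$ and $S$.
\end{proof}

\subsection{Multi-Pass Streaming Algorithm}\label{subsec:mp}

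Fix $\varepsilon\in(0,1)$ and let $\delta=\max_{v\in V}f(\{v\})$. A \emph{schedule} is a sequence $\delta=\tau_0\ge\tau_1\ge\dots\ge\tau_p=0$, with $p\ge1$, such that
\begin{equation}\label{eq:schedule}
(1-\varepsilon)\,\tau_{t-1}\le\tau_t+\frac{\varepsilon\delta}{k}\qquad(1\le t\le p).
\end{equation}
Algorithm~\ref{alg:descend} starts from the best single item and runs one round per threshold. The items may arrive in a different order in each round.

\begin{algorithm}[t]
\caption{\textsc{Descend}}\label{alg:descend}
\Input{Stream $V$, quotas $k_1,\dots,k_l$, parameter $\varepsilon$}
\Output{A fair set $S$}
Find $v_{max}$ with $f(\{v_{max}\})=\delta$, and set $S\gets\{v_{max}\}$\;
\For{$\tau\gets\tau_1,\dots,\tau_p$ of a schedule}{
  \ForEach{$v\in V\setminus S$}{
    \If{the group of $v$ has room and $\Delta_f(v|S)\ge\tau$}{
      $S\gets S\cup\{v\}$\;
    }
  }
}
\Return{$S$}\;
\end{algorithm}

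We first prove the approximation ratio for all schedules, and then obtain MP-FSM and its complexity by choosing one.

\begin{theorem}\label{thm:descend}
For every schedule, \textsc{Descend} returns a fair set $S$ with $f(S)\ge\frac12(1-\varepsilon)\,\OPT$.
\end{theorem}
\begin{proof}
The output $S$ is fair because the last threshold is zero. Let $s\in S$ enter in round $t$, counting $v_{max}$ as entering in round~$1$. Then
\[
g(s)\ge\tau_t\qquad\text{and}\qquad m(s)\le\tau_{t-1}.
\]
The first bound is the acceptance rule (and $g(v_{max})=\delta$). The second holds for $t=1$ because no gain exceeds $\delta$. For $t>1$, the group of $s$ had room throughout round $t-1$. Each of its items therefore ended that round selected or was refused for a gain below $\tau_{t-1}$, and gains never increase.

By~\eqref{eq:schedule}, $(1-\varepsilon)\,m(s)\le g(s)+\varepsilon\delta/k$. Summing over the $k$ items of $S$, and using Lemma~\ref{lm:bound}, \eqref{eq:sum}, and $\delta\le f(S)$, we get
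\[
(1-\varepsilon)\big(\OPT-f(S)\big)\le f(S)+\varepsilon\delta\le(1+\varepsilon)f(S).
\]
That is, $(1-\varepsilon)\,\OPT\le2f(S)$.
\end{proof}

MP-FSM~\cite[Algorithm 2]{WFM21} works as follows. Its first pass finds $v_{max}$ and samples a set $R_i$ of $k_i$ items from each group. Starting from $\{v_{max}\}$, it runs the rounds of Algorithm~\ref{alg:descend} with thresholds $(1-\varepsilon)^t\delta$, $t=1,2,\dots$, as long as these exceed $\varepsilon\delta/k$ and $|S|<k$. It then fills each group that still has room with items of $R_i$. Part (a) below is the main theorem of~\cite{WFM21}.

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1)$, the following algorithms are $\frac12(1-\varepsilon)$-approximate for FSM, store $O(k)$ items, and take $O(n)$ time per pass.
\begin{enumerate}
\item[(a)] MP-FSM, for every outcome of its sampling. It makes at most $1+\frac1\varepsilon\ln\frac k\varepsilon$ passes.
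\item[(b)] \textsc{Descend} with $\tau_t=\max\{0,(1-\varepsilon)\tau_{t-1}-\varepsilon\delta/k\}$, ending with the first round of threshold zero. It makes at most $1+\lceil\frac1\varepsilon\ln(k+1)\rceil$ passes.
\end{enumerate}
\end{theorem}
\begin{proof}
Both algorithms keep at most $2k$ items besides the current one, and evaluate one gain per item and pass.

(a) Let $p\ge1$ be least with $(1-\varepsilon)^p\delta\le\varepsilon\delta/k$. Put $\tau_t=(1-\varepsilon)^t\delta$ for $t<p$ and $\tau_p=0$. This is a schedule. The final filling step is a round of threshold zero in which the sampled items come first, and stopping at $|S|=k$ does not change the output. So Theorem~\ref{thm:descend} applies. Round $t$ reads the stream only if $\varepsilon/k<(1-\varepsilon)^t\le e^{-\varepsilon t}$, which gives the number of passes.

(b) Condition~\eqref{eq:schedule} holds by definition. While the threshold is positive, $\tau_t+\delta/k=(1-\varepsilon)^t(\delta+\delta/k)$. Hence $\tau_t>0$ forces $(k+1)e^{-\varepsilon t}>1$, which gives the number of passes. Theorem~\ref{thm:descend} gives the ratio.
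\end{proof}

The schedule in (b) has a simple meaning. Giving every item a bonus of $\delta/k$ raises the utility of all fair sets equally, but makes every gain at least $\delta/k$. The schedule is ordinary geometric decay for these shifted gains, so it fills all groups without further help.

\subsection{Single-Pass Streaming Algorithm}\label{subsec:sp}

Algorithm~\ref{alg:sp} restates SP-FSM~\cite[Algorithm 3]{WFM21}. It keeps a candidate $S_\tau$ for each threshold $\tau$ in a moving window $T$. Items that miss a threshold but still have a noticeable gain go to a buffer $B$. The last line involves a cutoff $\tau'\in T$, whose definition plays no role here.

\begin{algorithm}[t]
\caption{SP-FSM, restated from~\cite{WFM21}}\label{alg:sp}
\Input{Stream $V$, quotas $k_1,\dots,k_l$, $\alpha,\beta\in(0,1)$}
$\delta\gets0$, $\LB\gets0$, $B\gets\varnothing$\;
\ForEach{arriving item $v$, say $v\in V_i$}{
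  $\delta\gets\max\{\delta,f(\{v\})\}$\;
  Update a uniform sample $R_i$ of $k_i$ items of $V_i$\;
  $T\gets$ integer powers of $1+\alpha$ in $\big[\frac{\max\{\delta,\LB\}}{2k},\delta\big]$\;\label{line:window}
  Delete $S_\tau$ if $\tau$ left $T$; set $S_\tau\gets\varnothing$ if $\tau$ entered $T$\;
  \ForEach{$\tau\in T$ such that $V_i$ has room in $S_\tau$}{
    \lIf{$\Delta_f(v|S_\tau)\ge\tau$}{add $v$ to $S_\tau$}
    \lElseIf{$\Delta_f(v|S_\tau)\ge\beta\cdot\LB/k$}{add $v$ to $B$}
  }
  $\LB\gets\max_{\tau\in T}f(S_\tau)$\;
}
Complete each $S_\tau$ with $\tau\le\tau'$ by \textsc{Greedy} from $B\cup\bigcup_iR_i$, and return the best candidate\;\label{line:post}
\end{algorithm}

The analysis in~\cite[Lemma 4.4]{WFM21} assumes that every discarded optimal item has gain at most $\beta\cdot\LB/k$ with respect to $S_{\tau'}$. However, an item that arrived before $S_{\tau'}$ was created has never been compared with it. The next example shows that no change to the analysis, or to the post-processing alone, can close this gap.

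\begin{proposition}\label{prop:counter}
For all $\alpha,\beta\in(0,1)$, $k\ge3$, and $N\ge1$, there is a stream on which, with probability at least $1-\frac{k+1}{N}$, the items held by SP-FSM at the end have joint utility at most $\frac{2k+1}{5k}\,\OPT$.
\end{proposition}
\begin{proof}
Take $k$ groups with quota $1$, and let $M=2k+1$. Each item covers at most one weighted point, and $f$ is the total weight covered. The items arrive in this order:
\begin{itemize}
\item $u_3,\dots,u_k$, where $u_i\in V_i$ covers its own point of weight $1$;
\item $a\in V_1$, which covers a point $x$ of weight $M$;
\item $b\in V_1$, which covers another point of weight $M$;
\item $c\in V_2$, which covers $x$;
\item $N$ null items per group, which cover nothing.
\end{itemize}
The fair set $\{b,c,u_3,\dots,u_k\}$ covers all points, so $\OPT=2M+k-2=5k$.

Before $a$ arrives, all thresholds are at most $1$. Each $u_i$ is thus accepted by every candidate and is not buffered. When $a$ arrives, the window becomes $[\frac M{2k},M]$. It lies above $1$, so all old candidates are deleted. It contains a threshold because $2k>1+\alpha$. Every new candidate accepts $a$, and from then on $\LB=M$ and $T$ is fixed. Item $b$ finds no room, while $c$ and the null items have gain $0$. None of them is accepted or buffered.

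Finally, each of the $k+1$ non-null items ends in a sample with probability at most $1/N$. If none does, the algorithm holds only $a$ and null items, whose joint utility is $M$.
\end{proof}

The ratio in Proposition~\ref{prop:counter} is $\frac7{15}$ for $k=3$ and tends to $\frac25$. Letting $N$ grow shows that the printed algorithm is not $(\frac12-\varepsilon)$-approximate for any $\varepsilon<\frac1{10}$, even in expectation.

\subsection{SP-FSM with an Empty Candidate}\label{subsec:repair}

The defect is that an item can be lost without ever being tested against the candidate used at the end. We therefore make two changes and call the result SP-FSM$^+$. In Line~\ref{line:window}, the threshold $\infty$ is always included in $T$. In Line~\ref{line:post}, every candidate is completed. The candidate $S_\infty$ stays empty during the stream, so every item is tested against it.

\begin{theorem}\label{thm:sp}
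For all $\alpha,\beta\in(0,1)$, SP-FSM$^+$ returns a fair set of utility at least $\frac12(1-\beta)\,\OPT$.
\end{theorem}
\begin{proof}
The samples supply $k_i$ items of each group, so all completed candidates are fair. At all times $\LB\le\OPT$, because every candidate extends to a fair set. The test against $S_\infty$ thus gives $\Delta_f(v|\varnothing)<\beta\cdot\OPT/k$ for all $v\notin B$.

Let $S$ be the completion of $S_\infty$, and let $s\in S$. When \textsc{Greedy} chose $s$, each buffered item of the same group was already selected or had gain at most $g(s)$. Hence $m(s)\le g(s)+\beta\cdot\OPT/k$. Lemma~\ref{lm:bound} and~\eqref{eq:sum} give $\OPT-f(S)\le f(S)+\beta\cdot\OPT$, and the output is at least as good as $S$.
\end{proof}

This ratio exceeds the value $\frac{1-\beta}{2+\alpha}$ claimed in~\cite{WFM21}. For $\beta\le2\varepsilon$ it is at least $\frac12-\varepsilon$.

\begin{theorem}\label{thm:spcost}
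For $\alpha=\Theta(\varepsilon)$, SP-FSM$^+$ makes one pass and stores $O(\frac k\varepsilon\log2k+|B|)$ items. It takes $O(\frac1\varepsilon\log2k)$ time per item and $O(\frac k\varepsilon(|B|+k)\log2k)$ time for post-processing.
\end{theorem}
\begin{proof}
The ends of the window differ by a factor of at most $2k$, so $|T|\le2+\log_{1+\alpha}2k=O(\frac1\varepsilon\log2k)$. Each candidate holds at most $k$ items, costs one gain evaluation per arrival, and is completed from a pool of at most $|B|+k$ items.
\end{proof}

These are the bounds of~\cite[Theorem 4.6]{WFM21}. Our buffer can be larger than the original one, and in both cases the only bound asserted is $|B|\le n$. The lower bound of~\cite{HMM26} indicates that a large buffer is inherent at this ratio. Note also that the proof of Theorem~\ref{thm:sp} uses the finite thresholds only through $\LB\le\OPT$. Deleting them and setting $\LB=\delta$ keeps the guarantee, with one gain evaluation per arrival.

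\section{Conclusion}\label{sec:conclusion}

We reproved the multi-pass theorem of Wang, Fabbri, and Mathioudakis with its original constant and complexity. The proof compares each selected item with the largest gain left in its own group and adds up the results. We also showed that their single-pass algorithm needs a repair, after which the same comparison yields the ratio $\frac12-\varepsilon$ with an unlimited buffer.

\end{document}
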